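# The elongation limit of radial-kernel *K*-means clustering: Homoscedastic normal case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *K*-means algorithm cuts across elongated clusters, and a usual remedy is to replace the squared distance by a radial kernel. We show that this remedy gains at most a constant factor. Consider an equal mixture of two normal distributions with a common covariance matrix, largest standard deviation σ and mean difference δ. Ordinary *K*-means is accurate when σ/|δ| is small. We prove that once σ/|δ| exceeds a constant C(ε), which does not depend on the dimension, every global optimum of the population kernel *K*-means criterion has misclassification rate at least 1/2 − ε, however small the Bayes error. One constant serves for all nonconstant continuous radial kernels that are positive definite in every dimension, and hence for all their bandwidths and positive combinations. In fixed dimension, the result extends to pairwise dissimilarities that are concave nondecreasing functions of a fixed power of any norm. For that class, with any fixed number of components and mixing proportions, a corresponding condition keeps the error away from zero. By contrast, for two equal components in fixed dimension, the normalized cut with a suitable Gaussian kernel tolerates elongation exponential in the squared Mahalanobis distance.

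*Keywords:* Clustering; *K*-means algorithm; Kernel; Mixture model; Elongation; Misclassification rate; Normalized cut

## 1. Introduction

The *K*-means algorithm and the normal mixture model (MM) method respond very differently to the shape of the clusters. Everitt (1993) gave an example of two long parallel clusters that *K*-means fails to find. Qiu (2010), continuing the univariate study of Qiu and Tamhane (2007), examined this failure analytically for bivariate homoscedastic mixtures. He found that elongation turns the *K*-means line and the Bayes line in opposite directions, and he noted that changes of distance had been proposed as remedies.

This raises a practical question. Does the failure come from the squared Euclidean distance, or from the *K*-means criterion itself? Kernel *K*-means (Schölkopf et al., 1998; Dhillon et al., 2004) and *K*-groups (Li and Rizzo, 2017) keep the criterion and change the dissimilarity. They are often recommended for clusters that are not ball-shaped, because a narrow kernel ignores the large distances within a long cluster.

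Earlier results concern particular dissimilarities. For the squared distance, Kumar and Kannan (2010) gave sufficient conditions for success in terms of the largest standard deviation, and Chakravarti et al. (2019) studied the optimal population split. Ling and Strohmer (2018) showed that graph cuts separate two parallel segments on which *K*-means fails. For kernel *K*-means, Vankadara and Ghoshdastidar (2019) obtained positive results for high-dimensional normal mixtures. Vankadara et al. (2021) constructed well-separated nonparametric mixtures on which the Gaussian kernel fails. The closest work is that of Marin et al. (2017). Building on Breiman (1996) and an observation of Shi and Malik (2000), they showed that in the small-bandwidth limit the criterion isolates a mode of the density.

These results leave open whether an intermediate bandwidth, a heavy-tailed kernel or a combination of many scales can succeed on elongated normal clusters. We show that none can, even if it is chosen with full knowledge of the mixture. To our knowledge this is the first such lower bound that is uniform over kernels. Its order is sharp, since ordinary *K*-means attains it.

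Section 2 sets out the model and Section 3 describes the methods. Section 4 states and proves the results on the population criteria. Section 5 transfers the lower bounds to samples, and Section 6 discusses their scope.

## 2. Homoscedastic normal mixture model

Let $X=\mu_Y+Z$, where $Z\sim N_d(0,\Sigma)$ is independent of the label $Y$ and $\Sigma$ is positive definite. The label takes $K$ values with probabilities $\pi_1,\dots,\pi_K>0$. In the *balanced model*, $Y=\pm1$ with equal probabilities and $\mu_Y=Y\delta/2$, where $\delta\ne0$. Its Mahalanobis distance is $\Delta=(\delta^\top\Sigma^{-1}\delta)^{1/2}$.

We write $|\cdot|$ for the Euclidean norm. For any norm $\|\cdot\|$, the length of a cluster is measured by

$$\sigma=\max\{\|z\|: z^\top\Sigma^{-1}z\le1\}.$$

For the Euclidean norm, $\sigma$ is the largest standard deviation $\sigma_{\max}$. Following Qiu (2010), we call $\varsigma=\sigma_{\max}/\sigma_{\min}$ the *elongation*. When the clusters lie side by side, with $\delta$ along the shortest axis, $\sigma/|\delta|=\varsigma/\Delta$.

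A prime denotes an independent copy, or a function evaluated at that copy.

## 3. Clustering methods

### 3.1. The K-means criterion and its kernel versions

It is convenient to allow randomized assignments. A *partition* is a vector $a=(a_1,\dots,a_K)$ of measurable functions of $(Z,Y)$ with $a_j\ge0$ and $\sum_j a_j=1$. Put $p_j=Ea_j$. For a dissimilarity $D$, an *optimal partition* minimizes

$$W(a)=\sum_{j:\,p_j>0}\frac{E[D(X-X')\,a_ja_j']}{p_j}.\tag{3.1}$$

Up to a factor, $D(x)=|x|^2$ gives the *K*-means criterion, and $D(x)=k(0)-k(x)$ gives kernel *K*-means with kernel $k$. We consider two classes.

* The class $\mathcal G$ consists of the nonzero functions
$$D(x)=c|x|^2+\int_{(0,\infty)}(1-e^{-\beta|x|^2/2})\,\mu(d\beta),$$
where $c\ge0$ and $\mu$ is a measure with $\int\min(1,\beta)\,d\mu<\infty$. By Schoenberg (1938), it contains $k(0)-k$ for every nonconstant continuous radial kernel that is positive definite in all dimensions. Examples are the Gaussian, Laplace, Matérn and rational quadratic kernels. It also contains $|x|^\alpha$ for $0<\alpha\le2$.

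* For a norm $\|\cdot\|$ and $m\ge1$, the class $\mathcal D_m$ consists of the nonzero functions $\psi(\|x\|^m)$ with $\psi$ continuous, concave and nondecreasing, and $\psi(0)=0$. Positive definiteness is not required. Examples are the $L_1$ and Minkowski distances and their truncations. For the Euclidean norm, $\mathcal G\subset\mathcal D_2$.

The wider notion of partition does not lower the infimum of $W$. Indeed, replacing $a$ by $E[a\mid X]$ leaves $W$ unchanged, and any partition depending only on $X$ is a weak* limit of ordinary partitions of $\mathbb R^d$. Since $D(x)\le C(1+\|x\|^m)$, the functional $W$ is weak* continuous, even where some $p_j$ vanishes. Thus optimal partitions exist, and they include every optimal ordinary partition.

The misclassification rate is $\operatorname{err}(a)=1-\max_\tau Ea_{\tau(Y)}$, where $\tau$ ranges over the matchings of labels to classes. For $K=2$ we write $a=a_1$ and $p=p_1$. In the balanced model,

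$$\operatorname{err}(a)=\tfrac12-|E\,aY|,\qquad |E\,aY|\le\min(p,1-p).\tag{3.2}$$

For an even function $k$, called an *affinity*, define

$$Q(u)=E[k(X-X')uu'],\qquad F(a)=\sum_j Q(a_j)/p_j .$$

If $k$ is a constant minus a positive multiple of $D$, minimizing $W$ is the same as maximizing $F$. Both $Q$ and $F$ are linear in $k$. For $K=2$, expansion gives

$$F(a)=Q(1)+\frac{Q(a-p)}{p(1-p)}.\tag{3.3}$$

### 3.2. The MM method and the normalized cut

At the population level, maximum likelihood gives the Bayes rule. In the balanced model its error is $\Phi(-\Delta/2)$, whatever the elongation.

The normalized cut of Shi and Malik (2000) uses an affinity $k\ge0$. For a set $A\subset\mathbb R^d$ with indicator $a$, let $\operatorname{cut}(A)=E[k(X-X')a(1-a')]$ and $\operatorname{vol}(A)=E[k(X-X')a]$. The method minimizes

$$\operatorname{Ncut}(A)=\frac{\operatorname{cut}(A)}{\operatorname{vol}(A)}+\frac{\operatorname{cut}(A)}{\operatorname{vol}(A^c)}$$

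over sets whose probability is strictly between 0 and 1.

## 4. Misclassification rates as functions of elongation

### 4.1. Main results

The benchmark is the following bound, which is of a standard type.

**Proposition 1.** *In the balanced model with $D(x)=|x|^2$, every optimal partition satisfies $\operatorname{err}(a)\le8\sigma_{\max}^2/|\delta|^2$.*

**Proof.** Put $s=(a-p)/\sqrt{p(1-p)}$ and $\rho=|E\,sY|$. By (3.3), $a$ maximizes $|E\,sX|$, and the true labels give the value $|\delta|/2$. Since $Es^2\le1$, Bessel's inequality gives
$$|\delta|/2\le\rho|\delta|/2+\sigma_{\max}\sqrt{1-\rho^2}.$$
Hence $1-\rho\le8\sigma_{\max}^2/|\delta|^2$. By (3.2), $\rho^2\le2|E\,aY|$, so $\operatorname{err}(a)\le(1-\rho^2)/2\le1-\rho$. ∎

**Theorem 1.** *Consider the balanced model and let $\varepsilon>0$.*

*(a) There is a constant $C=C(\varepsilon)$ such that, in every dimension, if $\sigma_{\max}\ge C|\delta|$, then for every $D\in\mathcal G$ every optimal two-class partition has $\operatorname{err}(a)\ge\frac12-\varepsilon$.*

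*(b) There is a constant $C=C(\varepsilon,d,m)$ such that, for every norm on $\mathbb R^d$, if $\sigma\ge C\|\delta\|$, then the same conclusion holds for every $D\in\mathcal D_m$.*

Nothing is assumed about $\Delta$ or about the direction of $\delta$.

**Theorem 2.** *Fix $K\ge2$, the proportions $\pi_j$, and $d$ and $m$. There are $c>0$ and $C<\infty$ such that, for every norm, if $\sigma\ge C\max_{i,j}\|\mu_i-\mu_j\|$, then for every $D\in\mathcal D_m$ every optimal $K$-class partition has $\operatorname{err}(a)\ge c$.*

We argue by contradiction along a sequence of counterexamples. Its index is suppressed, and we pass to subsequences freely. The affinity is split into a short-range part and a long-range part. If the long-range part is negligible, isolating small sets near the mode improves the partition. Otherwise we rearrange the partition so that the long-range part gains and the short-range part loses only $o(1)$.

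### 4.2. Short-range affinities

Write $(Z,Y)$ as $(T,\omega)$, where $T\sim N(0,I_r)$ has density $\varphi$ and is independent of $\omega$. In the applications, $T$ consists of the standardized coordinates of $Z$ on its $r$ longest axes, and $\omega$ consists of the other coordinates and $Y$. For now $r$ is fixed.

Suppose an affinity has the form $\kappa(T-T';\omega,\omega')\ge0$. Put

$$\bar\kappa(\omega,\omega')=\int\kappa(t;\omega,\omega')\,dt,\qquad L=E\bar\kappa .$$

A sequence of such affinities is *short-range* if each $\bar\kappa$ is bounded and, for some $h\to0$,

$$\int_{|t|>h}\kappa(t;\omega,\omega')\,dt\le h\,\bar\kappa(\omega,\omega')\quad\text{for all }\omega,\omega'.$$

Fix $\omega,\omega'$ with $\bar\kappa>0$ and consider the measure

$$\Gamma(dt,dt')=\kappa(t-t';\omega,\omega')\,\varphi(t)\varphi(t')\,dt\,dt'/\bar\kappa .$$

Since $\varphi$ is bounded and Lipschitz, both marginals of $\Gamma$ have density $\varphi\cdot(\varphi+O(h))$. The $h$-neighbourhood of the boundary of any box $J$ has normal probability $O(h)$. Therefore

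$$\Gamma(J\times J^c)+\Gamma(J^c\times J)=O(h),\qquad \Gamma(J\times J)=\int_J\varphi^2+O(h),\tag{4.1}$$

with constants depending only on $r$. In particular, $Q(1)=L\,(\int\varphi^2+o(1))$.

Divide each coordinate axis into $N$ intervals of equal normal probability, where $N\to\infty$ and $N^rh\to0$. Call the resulting $N^r$ boxes *cells*. The oscillation of $\varphi$ on a cell tends to zero uniformly over cells. Let $\bar a$ be the conditional mean of $a$ given $\omega$ and the cell containing $T$.

If $g$ takes the value $g_I(\omega)\in[0,1]$ on each cell $I$, define

$$\mathcal M(g)=\sum_I\Big(\int_I\varphi^2\Big)\,E\big[\bar\kappa\,\min\{g_I(\omega),g_I(\omega')\}\big].$$

This concave functional is a Lovász extension (Lovász, 1983). Define also the *stacked* indicator

$$g^\sharp(t,\omega)=1\{\operatorname{frac}(N\Phi(t_1))\le g(t,\omega)\},$$

where frac denotes the fractional part. Its cell average is $g$.

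**Lemma 1.** *For short-range affinities, uniformly over $[0,1]$-valued $a$ and $g$ as above,*

$$Q(a)\le\mathcal M(\bar a)+o(L),\qquad Q(g^\sharp)\ge\mathcal M(g)-o(L),\qquad Q(1-g^\sharp)\ge\mathcal M(1-g)-o(L).$$

**Proof.** Fix $\omega,\omega'$. By (4.1), pairs in different cells have $\Gamma$-measure $o(1)$. On $I\times I$, the product $a(t,\omega)a(t',\omega')$ is bounded by each of its factors. The form of the marginals and the small oscillation of $\varphi$ then give

$$\int aa'\,d\Gamma\le\sum_I\Big(\int_I\varphi^2\Big)\min\{\bar a_I(\omega),\bar a_I(\omega')\}+o(1).$$

Next, $g^\sharp(\cdot,\omega)$ and $g^\sharp(\cdot,\omega')$ both equal one on a box $J\subset I$ whose conditional probability in $I$ is $\min\{g_I(\omega),g_I(\omega')\}$. Applying (4.1) to these boxes gives the reverse inequality for $g^\sharp$. The same argument applies to $1-g^\sharp$, with boxes at the other end of each cell. Multiply by $\bar\kappa$ and take expectations. ∎

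The next lemma is a version, adapted to long clusters, of the mode isolation studied by Marin et al. (2017).

**Lemma 2.** *Fix $K\ge2$ and $p_0>0$. There is $c>0$ such that, far enough along any short-range sequence, some partition $a^*$ satisfies $F(a^*)\ge F(a)+c\,Q(1)$ for every $a$ with all $p_j\ge p_0$.*

**Proof.** Let $q=\sup_A E[\bar\kappa1_A1_A']/P(A)$, where $A$ ranges over events of positive probability determined by $\omega$. Then $Q(1)\le L\le q<\infty$. Integration over level sets gives $E[\bar\kappa\min(g,g')]\le q\,Eg$ for any function $g(\omega)\in[0,1]$. Lemma 1 therefore gives
$$Q(a_j)\le q\,E[\varphi(T)a_j]+o(q).$$

Choose $\eta>0$ with $P\{\varphi(T)>\varphi(0)-\eta\}\le p_0/2$. Then every ratio $Q(a_j)/p_j$ is at most $q\{\varphi(0)-\eta/2+o(1)\}$. The smallest ratio is also at most $\sum_jQ(a_j)\le Q(1)$. Hence

$$F(a)\le Q(1)+(K-1)\,q\,\{\varphi(0)-\eta/2+o(1)\}.$$

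Take $A$ nearly attaining $q$, and fixed small disjoint cubes $J_1,\dots,J_{K-1}$ near the origin. Let the first $K-1$ classes of $a^*$ be $J_j\times A$. By (4.1), these choices can be made so that each of these classes contributes at least $q\{\varphi(0)-\eta/8\}$. The remaining class contributes at least
$$Q(1)-2L\Big(\int_{\cup J_j}\varphi^2+o(1)\Big),$$
which is at least $Q(1)-q\eta/8$ if the cubes are small. The gain is eventually at least $q\eta/5$. ∎

Now consider the balanced model, in which $\omega$ and $-\omega$ have the same law. Define

$$Sa(t,\omega)=\tfrac12\{\bar a(t,\omega)+\bar a(t,-\omega)\}.$$

Suppose $k=k^s+k^l$, where $k^s$ is short-range, $Q^s(1)\le1$ and $\bar\kappa(-\omega,-\omega')=\bar\kappa(\omega,\omega')$. Superscripts on $Q$ and $F$ indicate which part is used.

**Lemma 3.** *Let $|E\,aY|\ge\varepsilon$, $b=Sa$ and $v=\min(b,1-b)$. Then $Ev\ge\varepsilon$. Moreover, $a$ is eventually not optimal if the following conditions hold.*

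*(L1) $Q^l(g-Eg)-Q^l(Sg-Eg)\to0$, uniformly over $[0,1]$-valued $g$.*

*(L2) There are functions $e(T)\in[-1,1]$, constant on cells, with $E\,ev=0$ and $\liminf Q^l(ev)>0$.*

**Proof.** The first claim follows from $|\bar a(t,\omega)-\bar a(t,-\omega)|/2\le v$.

Put $a^\pm=(b\pm ev)^\sharp$. Both have mean $p\in[\varepsilon,1-\varepsilon]$. On each cell, the two maps $x\mapsto x\pm e\min(x,1-x)$ take $[0,1]$ into itself and average to the identity. They are nondecreasing, so they commute with taking minima. By this fact, concavity and symmetry,

$$\mathcal M(b+ev)+\mathcal M(b-ev)=2\mathcal M(b)\ge2\mathcal M(\bar a).$$

The same holds for the complements. Lemma 1 yields

$$F^s(a^+)+F^s(a^-)\ge2F^s(a)-o(1).$$

Since $Sa^\pm=b\pm ev$, condition (L1), formula (3.3) and the parallelogram identity give

$$F^l(a^+)+F^l(a^-)=2F^l(a)+\frac{2Q^l(ev)}{p(1-p)}+o(1).$$

By (L2), one of $a^\pm$ is eventually strictly better than $a$. ∎

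### 4.3. Arbitrary norms

**Proof of Theorem 1(b).** Suppose that $\|\delta\|/\sigma\to0$ along a sequence of optimal partitions with $|E\,aY|\ge\varepsilon$.

*Normalization.* By John's ellipsoid theorem, a linear change of coordinates gives $|x|\le\|x\|\le\sqrt d\,|x|$. Rotate and rescale so that $\Sigma=\operatorname{diag}(\sigma_j^2)$ with $1=\sigma_1\ge\dots\ge\sigma_d$. Then $|\delta|\to0$. We may assume that the norms and the $\sigma_j$ converge. Let $r$ be the number of positive limits, and let $T=(Z_j/\sigma_j)_{j\le r}$.

A concave $\psi$ as in Section 3.1 is a positive mixture of the function $s$ and the functions $\min(s,h^m)$. We may therefore use the affinity $k=\int k_h\,\lambda(dh)$, where $\lambda$ is a probability measure on $(0,\infty]$ and

$$k_h(x)=\frac{(1-\|x\|^m/h^m)_+}{E(1-\|X-X'\|^m/h^m)_+}\quad(h\le1),\qquad k_h(x)=-\min(\|x\|^m,h^m)\quad(h>1).$$

Assume that the two corresponding parts of $\lambda$ converge weakly, on $[0,1]$ and on $[1,\infty]$. Let $\lambda_0$ be the limiting mass at zero. Choose $h_*\to0$ slowly enough that $\lambda((0,h_*])\to\lambda_0$. Then

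$$\lim_{\eta\downarrow0}\limsup\lambda((h_*,\eta])=0.\tag{4.2}$$

Let $k^s$ be the part of $k$ with $h\le h_*$, and let $k^l$ be the rest.

The affinity $k^s$ vanishes unless $|T-T'|=O(h_*+|\delta|)$, so it is short-range. Also $Q^s(1)=\lambda((0,h_*])$. Integration over $t$ removes the shift in the first $r$ coordinates. Hence $\bar\kappa$ is an even function of the last $d-r$ coordinates of $X-X'$, which gives the symmetry required in Lemma 3.

*Case $\lambda_0=1$.* Let $F_h$ be the criterion for $k_h$. For $h\le1$, it is nonnegative on all partitions, and $F_h(a)\le1/\min_jp_j$. For $h>1$, it lies in $[-2^{m+1}E\|X\|^m,0]$ on all partitions. The weight of $k^l$ tends to zero, so $F^l(a^*)\ge F^l(a)-o(1)$. Lemma 2 now contradicts optimality.

*Case $\lambda_0<1$.* For $h\ge\eta$, the functions $k_h$ are locally equicontinuous and have a common polynomial bound. Scales in $(h_*,\eta]$ contribute at most their $\lambda$-weight in $L^1$. By (4.2), it follows that

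$$E|k^l(X-X')-k_*(T-T')|\to0,\tag{4.3}$$

where $k_*$ is a mixture, with total weight $1-\lambda_0$, of the limiting affinities on $\mathbb R^r$. Each of these has a strict maximum at the origin. Thus $k_*$ is continuous away from the origin, and its limit at the origin, possibly infinite, exceeds $k_*(t)$ for every $t\ne0$.

As $N\to\infty$, the function $k_*(T-T')$ is approximated in $L^1$ by its averages over pairs of cells. The averaged affinity gives the same value to $g-Eg$ and $Sg-Eg$. This proves (L1).

For (L2), let $E[v\mid T]$ converge weak* to $v_*$, so that $Ev_*\ge\varepsilon$. Choose two distinct points in the support of the measure $v_*\varphi\,dt$. Take disjoint balls $J_1,J_2$ around them, so small that the infimum of $k_*(t-t')$ over pairs in the same ball exceeds its supremum over pairs in different balls by at least some $\theta>0$.

Let $\tilde J_i$ be the union of the cells contained in $J_i$, and put $m_i=E[v1_{\tilde J_i}(T)]$. Both $m_i$ have positive limits. The function $e=m_21_{\tilde J_1}-m_11_{\tilde J_2}$ satisfies $E\,ev=0$ and

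$$Q^l(ev)\ge2\theta\,m_1^2m_2^2-o(1).$$

Lemma 3 gives a contradiction. ∎

**Proof of Theorem 2.** Suppose that $\max\|\mu_i-\mu_j\|/\sigma\to0$ and $\operatorname{err}(a)\to0$ along a sequence of optimal partitions. Translate so that $\mu_1=0$, and normalize and split the affinity as above. After relabelling, $E|a_j-1\{Y=j\}|\to0$. The case $\lambda_0=1$ is excluded by Lemma 2 as before. Assume $\lambda_0<1$.

Since $Y$ is independent of $T$, (4.3) gives $F^l(a)=Q^l(1)+o(1)$. Put $\ell=Ek^s(Z-Z')$. Then $1\ge Q^s(1)\ge\sum_j\pi_j^2\ell\ge\ell/K$.

The inequality of Anderson (1955) states that translating a symmetric convex set cannot increase its centred normal probability. Apply it to the level sets of $k^s$, and then compare the densities of $Z$ and $Z-Z'$. This gives

$$\sup_xEk^s(x-X')\le Ek^s(Z)\le2^{d/2}\ell\le2^{d/2}K.$$

Thus $F^s(a)$ differs by $o(1)$ from its value at the true labels, which is $\ell$. Consequently

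$$F(a)\le KQ^s(1)+Q^l(1)+o(1).$$

The construction for (L2), with $v\equiv1$, gives $e$ with $Ee=0$ and $\liminf Q^l(e)>0$. Slice each cell into $K$ boxes with conditional probabilities $(1+e)/K,\ (1-e)/K,\ 1/K,\dots,1/K$. Assign the $j$th box to class $j$, whatever the value of $\omega$.

Every class of this partition has probability $1/K$. By (4.1), its short-range value is $KQ^s(1)-o(1)$. By (4.3) and cell averaging, its long-range value is $Q^l(1)+2Q^l(e)/K+o(1)$. It is eventually better than $a$, a contradiction. ∎

### 4.4. A constant free of the dimension

The dimension may now vary along the sequence. Again let $\Sigma=\operatorname{diag}(\sigma_j^2)$ with $1=\sigma_1\ge\sigma_2\ge\cdots$, setting $\sigma_j=0$ for $j>d$, and let $|\delta|\le1$. Define

$$f=\Big(\sum_j\sigma_j^4\Big)^{1/2}\ge1,\qquad \xi=\frac{|Z|^2-\operatorname{tr}\Sigma}{f}.$$

The variable $\xi$ has mean 0 and variance 2. For $k_\beta(x)=e^{-\beta|x|^2/2}$ and $s_j=\beta\sigma_j^2$, put

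$$\gamma_\beta=Ek_\beta(Z-Z')=\prod_j(1+2s_j)^{-1/2},\qquad \nu_\beta=\gamma_\beta\min(1,\beta+\beta^2f^2).$$

Let $P_\beta$ be the law of $(Z,Z')$ tilted by $k_\beta(Z-Z')/\gamma_\beta$. Under $P_\beta$, the pairs $(Z_j,Z_j')$ are independent and centred normal, with variances $\sigma_j^2(1+s_j)/(1+2s_j)$ and correlations $s_j/(1+s_j)$. Direct integration also gives

$$Ek_\beta(Z-Z'+\delta)=\gamma_\beta w,\qquad w=\exp\{-\tfrac12\delta^\top(2\Sigma+\beta^{-1}I)^{-1}\delta\}\le1.\tag{4.4}$$

Let $Q_\beta$ be the form for $k_\beta$, and put $Q^0_\beta(u)=E[k_\beta(Z-Z')uu']$. Both forms are positive semidefinite. The second depends on $u$ only through $E[u\mid Z]$.

**Lemma 4.** *Let $|u|\le1$ and $Eu=0$.*

*(a) $|Q_\beta(u)-Q^0_\beta(u)|\le C\gamma_\beta\min(1,\beta|\delta|)$ for an absolute constant $C$.*

*(b) $Q^0_\beta(u)\le\nu_\beta$. If $u$ is odd in $((Z_j)_{j>r},Y)$, then $Q_\beta^0(u)\le\beta\sigma_{r+1}^2\gamma_\beta$.*

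*(c) If $\beta f\le M$ and $G=e^{-\beta f\xi/2}$, then $EG\le e^{M^2}$ and*
$$Q^0_\beta(u)\ge e^{-M^2}\gamma_\beta\{(E\,uG)^2+\beta(E\,uZ_1G)^2\}.$$

**Proof.** (a) When $Y\ne Y'$, the ratio of the two affinities is $\exp\{\mp\beta\delta^\top(Z-Z')-\beta|\delta|^2/2\}$. Under $P_\beta$, the random term in the exponent is centred normal with variance at most $2\beta^2|\delta|^2$. This proves the bound for $\beta|\delta|\le1$. Otherwise use (4.4).

(b) Expand $\tilde u=E[u\mid Z]$ in Hermite polynomials under $P_\beta$. The correlations are at most $\beta$, so $Q^0_\beta(u)/\gamma_\beta\le(E_\beta\tilde u)^2+\beta$. The Kullback–Leibler divergence of the marginal of $P_\beta$ from the law of $Z$ is at most $\sum s_j^2/2$. Pinsker's inequality gives $(E_\beta\tilde u)^2\le\beta^2f^2$. Trivially, also $Q^0_\beta(u)\le\gamma_\beta$. In the odd case, every term of the expansion involves a coordinate $j>r$, whose correlation is at most $\beta\sigma_{r+1}^2$.

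(c) We have $k_\beta(Z-Z')=e^{-\sum s_j}GG'\exp(\beta Z^\top Z')$. Expand the last factor in monomials. Every term contributes a nonnegative amount, and we keep $1$ and $\beta Z_1Z_1'$. The inequality $\log(1+x)\ge x-x^2/2$ gives both $e^{-\sum s_j}\ge e^{-M^2}\gamma_\beta$ and the bound on $EG$. ∎

We record one consequence. Let $0\le v\le1$ and $Ev\ge\varepsilon/2$. Let $t_0$ be a median of $Z_1$ under the weight $v$. Then $|t_0|$ is bounded in terms of $\varepsilon$. Suppose that $|e|\le1$, $E\,ev=0$ and, uniformly,

$$e\cdot(Z_1-t_0)\ge|Z_1-t_0|-o(1).\tag{4.5}$$

Outside an event of probability $\varepsilon/4$, both $|\xi|$ and $1/|Z_1-t_0|$ are bounded in terms of $\varepsilon$. Hence $E[ev(Z_1-t_0)G]$ is eventually bounded below by a positive constant when $\beta f\le M$. By the Cauchy–Schwarz inequality, its square is at most $t_0^2+1/\beta$ times the expression in braces in Lemma 4(c). Therefore, eventually,

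$$Q_\beta^0(ev)\ge c(\varepsilon,M)\,\beta\gamma_\beta\qquad(\beta f\le M).\tag{4.6}$$

**Proof of Theorem 1(a).** Suppose that $|\delta|\to0$ along a sequence of optimal partitions with $|E\,aY|\ge\varepsilon$. We may use the affinity

$$\int\frac{k_\beta-1}{\nu_\beta}\,\lambda(d\beta),$$

where $\lambda$ is a probability measure on $[0,\infty)$. At $\beta=0$ the integrand means its limit $-|x|^2/2$, and all the normalized estimates pass to this limit.

Let the law of $\beta f$ under $\lambda$ converge on $[0,\infty]$, with limiting mass $\lambda_\infty$ at infinity. Choose $M_*\to\infty$ slowly enough that $\lambda(\beta f>M_*)\to\lambda_\infty$. Then

$$\lim_{M\to\infty}\limsup\lambda(M<\beta f\le M_*)=0.\tag{4.7}$$

Let $k^l$ be the part of the affinity with $\beta f\le M_*$. After a constant is added, the rest is $k^s=\int_{\beta f>M_*}(k_\beta/\gamma_\beta)\,d\lambda$. By (4.4), $Q^s(1)$ lies between $\frac12\lambda(\beta f>M_*)$ and 1.

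Put $B(u)=\int_{\beta f\le M_*}\{Q^0_\beta(u)/\nu_\beta\}\,d\lambda$. By Lemma 4(a,b) and (4.7), uniformly over $|u|\le1$ with $Eu=0$,

$$Q^l(u)=B(u)+o(1),\qquad 0\le B(u)\le\lambda(\beta f\le M_*).\tag{4.8}$$

If $\lambda_\infty=1$, then (3.3), (4.8) and positive semidefiniteness give

$$F^l(a^*)\ge Q^l(1)=F^l(a)-o(1)\quad\text{for every two-class partition }a^*.\tag{4.9}$$

If $\lambda_\infty<1$, then $\lambda(\beta f\le M)$ is bounded away from zero for some fixed $M$. We now distinguish two cases.

*Case 1: $f$ is bounded.* Assume that every $\sigma_j$ converges. Fix $r$ with $\lim\sigma_r>0$ and take $T=(Z_j/\sigma_j)_{j\le r}$. For $k^s$, the function $\kappa/\bar\kappa$ is a mixture of normal densities in $t$ whose means and variances tend to zero uniformly. So $k^s$ is short-range, and $\bar\kappa$ is symmetric as in Section 4.3. If $\lambda_\infty=1$, Lemma 2 with $r=1$ and (4.9) contradict optimality.

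Suppose $\lambda_\infty<1$. If only finitely many $\sigma_j$ have positive limits, let $r$ be their number. Otherwise let $r\to\infty$ so slowly that the errors in Lemma 1 remain $o(Q^s(1))$ and $r^rE|T-\bar T|^2\to0$, where $\bar T$ is the cell mean of $T$. A diagonal choice achieves this, since both properties hold for each fixed $r$. The proof of Lemma 3 then applies unchanged. In either situation $\sigma_{r+1}\to0$, in the second because $\sigma_{r+1}^4\le f^2/r$.

We verify (L1). Since $\sqrt B$ is a seminorm, by (4.8) it suffices to show that $B(\bar g-Sg)\to0$ and $B(g-\bar g)\to0$. By (4.7), we may restrict attention to $\beta f\le M$ for each fixed $M\ge1$. In this range $\beta\gamma_\beta\le M\nu_\beta$. The function $\bar g-Sg$ is odd in $\omega$, so Lemma 4(b) deals with it.

For $g-\bar g$, write the factor of $k_\beta(Z-Z')$ involving the first $r$ coordinates as an inner product $\langle\Psi(T),\Psi(T')\rangle$. Here $\|\Psi(t)-\Psi(t')\|^2\le\beta|t-t'|^2$. Given $\omega$, the function $g-\bar g$ has mean zero on every cell, so we may replace $\Psi(T)$ by $\Psi(T)-\Psi(\bar T)$. The remaining factor has mean at most $(1+2M)^{r/2}\gamma_\beta$. Thus

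$$Q_\beta^0(g-\bar g)\le\beta\gamma_\beta(1+2M)^{r/2}E|T-\bar T|^2=o(\nu_\beta).$$

This proves (L1).

For (L2), consider the interval of the first coordinate grid that contains the median $t_0$. Put $e=1$ to its right and $e=-1$ to its left. On the interval itself, choose a constant in $[-1,1]$ that makes $E\,ev=0$. Since $t_0$ is bounded, the length of this interval tends to zero, and (4.5) holds. For $\beta f\le M$ we have $\nu_\beta\le(1+Mf)\beta\gamma_\beta$. Hence (4.6) and (4.8) give (L2), and Lemma 3 yields a contradiction.

*Case 2: $f\to\infty$.* Put $z=\min(M_*,f)/6$ and $H=\{\xi\le-z\}$. Then $z\to\infty$ and $P(H)\to0$.

Let $\beta f>M_*$, condition on $(Y,Y')$, and tilt by $k_\beta(X-X')$. Then $Z$ has the same covariance as under $P_\beta$, and its mean has length at most $|\delta|$. We have

$$\sum_j\frac{\sigma_j^2s_j}{1+2s_j}\ge\frac{\min(\beta,1)f^2}{3}.$$

So the tilted mean of $\xi$ is at most $1-2z$, while its tilted variance is at most 6. By Chebyshev's inequality, pairs that are not both in $H$ contribute $o(1)$ to $Q^s(1)$.

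If $\lambda_\infty=1$, then $F^s(1_H)\ge\{\frac12-o(1)\}/P(H)\to\infty$, whereas $F^s(a)\le1/\varepsilon$. Together with (4.9), this contradicts optimality.

If $\lambda_\infty<1$, put $b=E[a\mid Z]$ and $v=\min(b,1-b)1_{H^c}$. As in Lemma 3, $Ev\ge\varepsilon-o(1)$. Let $t_0$ and $\xi_0$ be medians of $Z_1$ and $\xi$ under the weight $v$. Both are bounded. Set

$$e_1=\operatorname{sign}(Z_1-t_0),\qquad e_2=\operatorname{sign}(\xi_0-\xi).$$

Then $E\,e_iv=0$, and (4.6) applies to $e_1$.

Since $\max_j\sigma_j^2/f\to0$, the law of $\xi$ tends to $N(0,2)$. Thus, eventually, $|\xi|$ and $1/|\xi-\xi_0|$ are bounded in terms of $\varepsilon$ outside an event of probability $\varepsilon/4$. For $\beta f\le M$, it follows that

$$E[e_2vG]=E\big[v\,|e^{-\beta f\xi/2}-e^{-\beta f\xi_0/2}|\big]\ge c(\varepsilon,M)\,\beta f .$$

By Lemma 4(c) and (4.6), $Q^0_\beta(e_1v)+Q^0_\beta(e_2v)\ge c\,\nu_\beta$ in this range. Choosing the better of $e_1,e_2$ as $e$, we obtain $\liminf B(ev)>0$.

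Let $a^\pm$ equal $a$ on $H$ and $b\pm ev$ outside $H$. These partitions have mean $p$, and $F^s(a^\pm)=F^s(a)+o(1)$. Since $E[a^\pm\mid Z]=b\pm ev$, formulas (3.3) and (4.8) give

$$F(a^+)+F(a^-)=2F(a)+\frac{2B(ev)}{p(1-p)}+o(1).$$

This contradicts optimality. ∎

### 4.5. Comparison with the normalized cut

A Gaussian kernel does carry the information needed to separate the clusters. The following result is in the spirit of Schiebinger et al. (2015) and Ling and Strohmer (2018).

**Proposition 2.** *Fix $d$ and consider balanced models with $\Delta\ge1$ and $\varsigma\Delta e^{-\Delta^2/4}\to0$. Use the affinity $k_\beta$ with $\beta=\Delta^2/\sigma_{\min}^2$. Any sets whose normalized cut is at most twice the infimum have misclassification rate tending to zero.*

**Proof.** By (4.4), $w\le e^{1/8}e^{-\Delta^2/4}$. The true labels have normalized cut $2w/(1+w)$. By the approximation argument of Section 3.1, the sets $A$ in question satisfy $\operatorname{Ncut}(A)\le4w$.

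Divide the affinity by $\gamma_\beta$ and put $x_\pm=P_\beta(Z\pm\delta/2\in A)$. Replacing $A$ by its complement if necessary, assume $0<x_++x_-\le1$. Positive semidefiniteness gives

$$Q(1_A)\le2Q(1_A1\{Y=1\})+2Q(1_A1\{Y=-1\})\le(x_++x_-)/2.$$

Since $\operatorname{vol}(A)=Q(1_A)+\operatorname{cut}(A)$, we get $\operatorname{cut}(A)\le4w(x_++x_-)$ once $w\le1/8$.

For a lower bound we use the rotation argument of Kindler and O'Donnell (2012). Choose an integer $J=O(\varsigma\Delta)$ such that $\cos(\pi/2J)$ is at least every correlation under $P_\beta$. By the Hermite expansion, raising all correlations to this value cannot increase the probability that $Z$ lies in a given set and $Z'$ does not. A chain of $J$ rotations through the angle $\pi/2J$ joins two independent normal vectors. For a set of probability $x$, a union bound therefore shows that this probability is at least $x(1-x)/J$. Hence

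$$\operatorname{cut}(A)\ge\frac1{4J}\sum_\pm x_\pm(1-x_\pm)\ge\frac{(1-\max x_\pm)(x_++x_-)}{4J}.$$

Thus $1-\max x_\pm\le16wJ\to0$, and $\min x_\pm\to0$. In standardized coordinates, the marginal density of $P_\beta$ is at least $e^{-|z|^2/2}$ times the density of $Z$. As $d$ is fixed, the corresponding untilted probabilities also tend to 1 and 0. ∎

## 5. Large samples

For an independent sample of size $n$, the criterion (3.1) becomes

$$\sum_j\frac1{n\,\#C_j}\sum_{i,l\in C_j}D(X_i-X_l).$$

**Corollary 1.** *Fix a mixture satisfying the hypotheses of Theorem 1 or Theorem 2. Let $\mathcal K$ be a subset of the relevant class of dissimilarities that is compact under locally uniform convergence. Choose $D_n\in\mathcal K$ in any way, possibly using the data and the true labels. Almost surely, the lower limit of the misclassified fraction of sample-optimal partitions is at least $\frac12-\varepsilon$ or $c$, respectively.*

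**Proof.** Almost surely, the empirical law of $(Z,Y)$ converges weakly together with all its moments. Any subsequence has a further subsequence along which $D_n\to D\in\mathcal K$ and the empirical law of $(Z,Y,\text{assigned class})$ converges. The limit defines a partition $a$.

By concavity and compactness, the members of $\mathcal K$ have a common polynomial bound. The sample criterion therefore converges to $W(a)$, and the misclassified fraction converges to $\operatorname{err}(a)$. Compare with fixed ordinary partitions built from finitely many rational boxes. These approximate the infimum of $W$, so $a$ is optimal. Now apply the relevant theorem. ∎

The corollary covers, for example, a Gaussian kernel whose bandwidth is selected by any rule from a compact subinterval of $(0,\infty)$.

## 6. Discussion

For two equally likely side-by-side clusters in the plane, the population results compare as follows when $\Delta\to\infty$.

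| Method | Misclassification rate |
|---|---|
| *K*-means | Tends to 0 if $\varsigma/\Delta\to0$, and to 1/2 if $\varsigma/\Delta\to\infty$ |
| Criterion (3.1) with the best $D\in\mathcal G$ | The same two limits |
| Normalized cut with a suitable Gaussian kernel | Tends to 0 if $\varsigma=o(e^{\Delta^2/4}/\Delta)$ |
| MM method | Equals $\Phi(-\Delta/2)$ for every $\varsigma$ |

Transforming the distance by a function in our classes thus leaves the order of the critical elongation unchanged. Changing the norm can help, as in the proposal of Art et al. (1982). Theorem 1(b) shows what the new norm must achieve: it must make the clusters no longer than a constant multiple of the distance between their means. Proposition 2 shows that changing the normalization of the criterion can also help.

The results have several limitations. The constants in Theorems 1 and 2 come from compactness and are not explicit. The theorems concern global optima, and an iteration started near the true partition may stop at a better classifier. They do not cover locally adaptive or oscillating kernels, or centre-based criteria such as *K*-medians. For unequal proportions or more than two components, we have proved only a positive lower bound, with constants that depend on the dimension. The best constant in Theorem 1, and the kernel attaining it, remain to be found.
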